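# Hull-CPACE: Near-Minimax PAC Exploration in Continuous Space Bayes-Adaptive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that PAC exploration in a continuous Bayes-Adaptive Markov Decision Process (BAMDP) does not require samples that cover the belief space. With $M$ latent models and a $d$-dimensional state-action space, the guarantee for Bayes-CPACE (Lee et al. 2018) allows on the order of $\varepsilon^{-(d+M+2)}$ steps that are not $\varepsilon$-optimal. We reduce the exponent to $d+2$, which is optimal. For $\varepsilon\le(1-\gamma)^4/M$, our bound is $\tilde O(M^2N/((1-\gamma)^3\varepsilon^2))$, where $N$ is the covering number of states and actions alone. We prove a lower bound that is smaller by one factor of $M$, and the two match up to logarithms when the reachable beliefs have a cover of polynomial size. The analysis does not assume that belief updates contract.

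## 1 Introduction

A robot is often deployed in one of several possible environments without being told which. It must act well while it gathers evidence about the one it faces. A BAMDP describes this task by adding a belief over latent models to the physical state.

Lee et al. (2018) introduced Bayes-CPACE, a *Probably Approximately Correct* (PAC) algorithm for BAMDPs with continuous states and actions. Let $H=1/(1-\gamma)$ and let rewards lie in $[0,1]$. Rescaled to accuracy $\varepsilon$, their main theorem bounds the number of suboptimal steps by $\tilde O(\mathcal N H^6/\varepsilon^3)$, where $\mathcal N$ is the covering number of the reachable state-belief-action space. This number can grow exponentially with $M$, and it remains in the bound if a sharper algorithm for Lipschitz MDPs is run on the belief MDP.

We remove it using the following property:

> A transition observed under one belief can be replayed under any other, because the Bayes estimator reveals the evidence that the transition carries.

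Our algorithm, Hull-CPACE, writes each belief as a mixture of a few prototypes and assigns each transition to one prototype at random. It evaluates any belief by mixing the prototypes' samples and replaying their evidence. Each sample is therefore reused throughout a value function that depends on that same sample. Controlling this dependence is the main part of the analysis.

Our contributions are:

1. A sample complexity bound that is polynomial in $M$, linear in the state-action covering number, and logarithmic in the belief covering number. Its leading term scales as $H^3/\varepsilon^2$ (Theorem 3.1).
2. A bound on the total overfitting of the value estimate, valid for stationary dynamics and aggregated states (Lemma 3.4).
3. A lower bound of order $MNH^3/\varepsilon^2$ that holds even when the Bayes estimator is given (Proposition 3.1).

## 2 Preliminaries

This section fixes the model and the performance criterion, compares them with those of Bayes-CPACE, and reviews earlier work.

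### 2.1 Bayes-Adaptive Markov Decision Process

The state space $S$ and action space $A$ are compact metric spaces. We write $z=(s,a)$ and give $S\times A$ the sum metric. A latent variable $\phi\in\{1,\dots,M\}$ selects a transition density $p_\phi(s'|z)$ and a reward $R(z,\phi)\in[0,1]$. For a belief $b$, set
$$p_b=\sum_\phi b_\phi p_\phi,\qquad R(z,b)=\sum_\phi b_\phi R(z,\phi).$$

The Bayes estimator is $\tau(b,z,s')=b\star\ell(z,s')$. Here $b\star\ell=(b\odot\ell)/\langle b,\ell\rangle$, the product $\odot$ is coordinatewise, and the *evidence* $\ell(z,s')$ is the probability vector proportional to $(p_\phi(s'|z))_\phi$. It is uniform if all densities vanish. Applying $\tau$ to the uniform belief returns $\ell$.

The belief MDP has states $x=(s,b)$ and transition operator
$$P_{z,b}V=\int p_b(s'|z)\,V(s',\tau(b,z,s'))\,ds'.$$
Its discounted values $V^\pi,V^*,Q^*$ lie in $[0,H]$. The learner can evaluate $R$ and $\tau$. It observes states, but it neither knows the densities nor observes $\phi$.

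Each episode starts with a fresh state, an independent $\phi\sim b_0$, and belief $b_0$. Let $X$ be the set of pairs $(s,b)$ reachable within an episode. For $\varepsilon,\delta\in(0,1)$, define
$$\xi=\frac{\varepsilon}{200},\qquad \eta=\frac{\xi}{H^2},\qquad \rho=1-\frac1{2H},\qquad T=\lceil 2H\ln(1/\eta)\rceil .$$
We allow two protocols.

- *Random resets.* After each transition, the episode ends independently with probability $1/(2H)$. Every step is counted.
- *Scheduled resets.* Reset times are fixed in advance, and there may be none. Step $t$ is counted if steps $t,\dots,t+T-1$ lie in one episode.

Some exclusion is needed in the second protocol, since the value at the end of an episode can depend on states that no episode reaches.

**Definition 2.1 (Sample Complexity; Kakade 2003, Lee et al. 2018).** At step $t$ the learner holds a stationary policy $\pi_t$ and acts according to it. A counted step is a *mistake* if $V^{\pi_t}(x_t)<V^*(x_t)-\varepsilon$. The sample complexity is the number of mistakes in the infinite run.

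### 2.2 Comparison with the Setting of Bayes-CPACE

We keep the Lipschitz assumption of Lee et al. (2018) and drop their assumption that Bayes updates do not expand $\ell_1$ distance. That assumption fails even in the Tiger problem, where one observation maps $(0,1)$ and $(0.1,0.9)$ to $(0,1)$ and approximately $(0.39,0.61)$.

Their algorithm takes the BAMDP and $\tau$ as inputs and uses precomputed latent Q-values. Ours evaluates $R$ and $\tau$, including at unvisited points, and uses a discretization fixed in advance. They also remark that a Lipschitz value function suffices for their argument. We use the Lipschitz property of the transitions directly.

### 2.3 Related Work

Bayes-CPACE builds on C-PACE (Pazis and Parr 2013), which Pazis and Parr (2016) refined. Song and Sun (2019) and Sinclair, Banerjee, and Yu (2019) analyze episodic Q-learning in metric spaces. On a belief MDP, these methods pay for the dimension of the beliefs. Their best worst-case rate is $\varepsilon^{-(d+M+1)}$. Belief covering numbers also govern bounds for planning (Hsu, Lee, and Rong 2007) and offline evaluation (Zhu and Lu 2026).

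Polynomial bounds are known when the latent variable is revealed after each episode (Kwon et al. 2021; J. Lee et al. 2023). For finite latent MDPs, Zhou, Wang, and Du (2023) obtain regret of leading order $\sqrt{M\Gamma|S||A|n}$ over $n$ episodes, where $\Gamma$ bounds the number of successors. These works do not assume a Bayes estimator, so their feedback differs from ours. Our bound has no analogue of $\Gamma$, which can be infinite here. Tan and Xu (2026) treat continuous POMDPs using a model class and mixing assumptions.

For finite discounted MDPs, Zhang, Zhou, and Ji (2021) prove sample complexity $\tilde O(|S||A|H^{5.5}/\varepsilon^2)$. They reach the optimal factor $H^3$ when $\varepsilon\le1/\mathrm{poly}(|S|,|A|,H)$. Ji and Li (2023) and Zamir, Zurek, and Chen (2026) prove optimal regret bounds in the finite setting.

We borrow several ideas:

- The inverse-count bonus and the quadratic correction in its analysis are due to H. Lee and Oh (2025). Kolter and Ng (2009) used a bonus of this form for Bayesian exploration.
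- Zhang et al. (2024) introduced a union bound over the order in which sample counts double. They use independent data at each time layer, which we do not have.
- Our substitute for that independence draws on stability and leave-one-out arguments (Bousquet and Elisseeff 2002; Agarwal, Kakade, and Yang 2020) and on Maurey's sampling argument (Pisier 1981).
- Drawing a missing label from its posterior is data augmentation (Tanner and Wong 1987). Tolerating a factor $1+O(1/H)$ per step follows Azar, Osband, and Munos (2017).

Table 1 summarizes the comparison.

| | Sample complexity for small $\varepsilon$ | Worst-case exponent of $1/\varepsilon$ |
|---|---|---|
| Bayes-CPACE | $\mathcal N H^6/\varepsilon^3$ | $d+M+2$ |
| Hull-CPACE | $\min\{\mathcal N,\ MN\log G\}\,H^3/\varepsilon^2$ | $d+2$ |
| Lower bound | $MNH^3/\varepsilon^2$ | $d+2$ |

*Table 1: $G$ is the covering number of the reachable beliefs, so $\log G=\tilde O(M)$. Other logarithms and constants in the covering radii are suppressed.*

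## 3 Hull-CPACE: Sharing Samples Across Belief Space

We first define the discretization and the value estimate. We then give the algorithm and bound its sample complexity from above and below. Full proofs appear in the supplementary material.

### 3.1 Definitions and Assumptions

**Assumption 3.1 (Lipschitz Model).** For all $\phi,z,z'$,
$$|R(z,\phi)-R(z',\phi)|\le L_R\,\mathrm{dist}(z,z'),\qquad \|p_\phi(\cdot|z)-p_\phi(\cdot|z')\|_1\le L_P\,\mathrm{dist}(z,z').$$

Partition $S$ and $A$ into pieces of diameter at most $\frac12\min\{\eta/L_P,\,H\eta/L_R\}$, each with a representative. Write $\bar s$ for the representative of $s$, and $\bar A$ for the set of representative actions. A *cell* $c$ is the product of a state piece and an action piece, with representative $z_c$. Let $N$ be the number of cells.

**Definition 3.1 (Frame).** A frame gives each cell $c$ a nonempty finite set $E_c$ of beliefs, called *prototypes*, and a nonempty finite set $G_c$ of probability vectors on $E_c$, called *anchors*. Whenever $(s,b)\in X$ and $(s,a)\in c$, it measurably provides probability weights $w$ and beliefs $b^e$ such that
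$$b=\sum_{e\in E_c}w_e\,b^e,\qquad \|b^e-e\|_1\le\eta,\qquad \min_{g\in G_c}\|w-g\|_1\le\eta .$$
An *atom* is a pair $k=(c,e)$. Let $K$ be the number of atoms, $G=\max_c|G_c|$, and $\bar g=\sum_e g_e\,e$. The nearest anchor satisfies $\|b-\bar g\|_1\le2\eta$.

We use two frames.

- In the *vertex frame*, the prototypes are the $M$ vertices of the simplex, $w=b$, and the anchors form an $\eta$-cover of the reachable beliefs. Thus $K=MN$. Covering the whole simplex gives $G\le(3/\eta)^M$ and needs no knowledge of $X$.
- In the *cover frame*, $E_c$ is an $\eta$-cover of the beliefs reachable in $c$, and weights and anchors are point masses. Then $G\le K$, and $K$ is the box-counting form of $\mathcal N$. For $\gamma\ge1/2$ and $V_{\max}=H$, the radii are no finer than those of Lee et al. (2018), up to constants.

**Definition 3.2 (Outcome and Replay).** The *outcome* of a transition from cell $c$ to $s'$ is $y_c(s')=(\bar s',\hat\ell)$, where $\hat\ell$ rounds each coordinate of $\ell(z_c,s')$ up to a positive multiple of $\eta/M$. Outcomes lie in a set $\mathcal Y$ of size at most $N(2M/\eta)^M$. Let $\mu_{c,e}$ be the law of $y_c(s')$ when $s'\sim p_e(\cdot|z_c)$. For a function $V(s,b)$ and an anchor $g$, define
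$$V^g(\bar s',\hat\ell)=V(\bar s',\bar g\star\hat\ell).$$

We write $\mu f$ for the integral of $f$ under $\mu$. Call $V$ *regular* if it takes values in $[0,H]$, is $H$-Lipschitz in $b$ for the $\ell_1$ norm, and satisfies $|V(s,b)-V(\bar s,b)|\le2H\eta$.

**Lemma 3.1 (Discretization Error).** The function $V^*$ is regular. For $z\in c$ and all $b,b'$,
$$|Q^*(z,b)-Q^*(z_c,b')|\le 2H\eta+H\|b-b'\|_1. \tag{1}$$
If $V$ is regular, $z\in c$, $g\in G_c$, and $\|b-\bar g\|_1\le2\eta$, then
$$\Big|P_{z,b}V-\sum_e g_e\,\mu_{c,e}V^g\Big|\le13H\eta. \tag{2}$$

For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0\ln(KMH/\xi)\rceil,\qquad \iota=L+\ln(G/\delta),\qquad \beta=5\iota/\eta .$$
Let $n_0$ be the least power of two that is at least $\beta/H$. Each atom fills disjoint *batches* of sizes $n_0,2n_0,\dots,2^Ln_0$ in turn, after which it is *saturated*. Its latest complete batch is *active*. There are $\bar K=K(L+1)$ batches in total, and $n_\alpha$ denotes the size of batch $\alpha$.

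**Definition 3.3 (Value Estimate).** If atom $k$ has an active batch $\alpha$, let $\hat\mu_k$ be the empirical law $\hat\mu_\alpha$ of that batch and let $B_k=\beta/n_\alpha$. Otherwise let $\hat\mu_k=0$ and $B_k=H$. For $a\in\bar A$ and $(s,a)\in c$, define
$$
\begin{aligned}
U(c,g)&=R(z_c,\bar g)+\sum_e g_e\big(B_{c,e}+\gamma\,\hat\mu_{c,e}\tilde V^g\big),\\
\tilde Q(s,b,a)&=\mathrm{clip}_{[0,H]}\min_{g\in G_c}\big\{U(c,g)+H\|b-\bar g\|_1\big\},\\
\tilde V(s,b)&=\max_{a\in\bar A}\tilde Q(s,b,a).
\end{aligned}\tag{3}
$$

These equations define a $\gamma$-contraction in $\tilde V$. Its unique fixed point is regular and is determined by at most $NG$ numbers $U(c,g)$.

### 3.2 Algorithm

**Algorithm 1 (Hull-CPACE).** *Input:* $\tau$, $R$, a frame, $\varepsilon$, $\delta$.

Start with empty batches and solve (3). For $t=0,1,\dots$:

1. Play $a_t=\pi_t(x_t)$, where $\pi_t$ is greedy for $\tilde Q$, and observe $s'$. Let $c$ be the cell of $z=(s_t,a_t)$.
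2. Decompose $b_t=\sum_e w_eb^e$. Draw a label $e$ with probability $w_e\langle b^e,\ell(z,s')\rangle/\langle b_t,\ell(z,s')\rangle$, and set $k_t=(c,e)$.
3. Unless $k_t$ is saturated, append $y_c(s')$ to its unfinished batch. If this completes the batch, solve (3) again.
4. Move to $(s',\tau(b_t,z,s'))$, or start a new episode if a reset occurs.

The label only determines where the sample is stored. It does not affect the belief. The policy changes at most $\bar K$ times.

### 3.3 Analysis of Sample Complexity

The samples in a batch come from adaptively chosen points of a cell, so they need not be independent. We compare them with independent samples.

**Lemma 3.2 (Nearly Independent Samples).** The run can be coupled with a table of independent outcomes that has $n_\alpha$ entries of law $\mu_k$ for each batch $\alpha$ of each atom $k$. On an event $\mathcal E_1$ of probability at least $1-\delta/4$, every complete batch differs from its table entries in $C_\alpha\le2\eta n_\alpha+\iota$ positions.

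Let $\mu^\circ_\alpha$ be the empirical law of the table entries for $\alpha$. Define
$$\psi_\pm(v)=v\pm\eta v(2H-v),\qquad D=\tilde V-\psi_+(V^*)+20\xi .$$
The function $D$ measures how much the current estimate overshoots. The curvature of $\psi_\pm$ absorbs the variance of $V^*$.

**Lemma 3.3 (Near-optimism).** On an event $\mathcal E_2\subseteq\mathcal E_1$ of probability at least $1-\delta/2$, we have $\xi\le D\le2H$ at all times.

Since $D$ depends on the data, its sample average may exceed its mean. A union bound over all possible functions $D$ would bring back the belief covering number. We instead bound the excess summed over batches.

**Lemma 3.4 (Total Overfitting).** There is a deterministic $Z=O(KMH^6L^3\iota)$ and an event $\mathcal E_3\subseteq\mathcal E_2$ of probability at least $1-3\delta/4$ on which the following holds. There exist $Z_\alpha\ge0$ with $\sum_\alpha Z_\alpha\le Z$ such that, at all times, for each active batch $\alpha$ of an atom $(c,e)$ and each $g\in G_c$,
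$$\mu^\circ_\alpha D^g\le\Big(1+\frac1{2H}\Big)\mu_{c,e}D^g+\frac{Z_\alpha}{n_\alpha}.$$

Define the *defect* of an atom $k=(c,e)$ with active batch $\alpha$ at time $t$ by
$$\Delta_t(k)=\min\Big\{2H,\ \frac{2\beta}{n_\alpha}+\max_{g\in G_c}\Big(\mu^\circ_\alpha D^g-\big(1+\tfrac1{2H}\big)\mu_kD^g\Big)_+\Big\}.$$
Set $\Delta_t(k)=2H$ if $k$ has no active batch. Let $\Delta'_t$ equal $\Delta_t$ on unsaturated atoms and zero on saturated ones.

**Lemma 3.5 (Near-optimality of the Greedy Policy).** On $\mathcal E_3$, every counted step satisfies
$$V^*(x_t)-V^{\pi_t}(x_t)\le189\xi+\mathbb E\sum_{h<T}\rho^h\Delta'_t(k^{(h)}).$$
The expectation is over the atoms $k^{(h)}$ drawn along a reset-free trajectory of the fixed policy $\pi_t$ from $x_t$.

These lemmas lead to our main result.

**Theorem 3.1 (Sample Complexity of Hull-CPACE).** Under Assumption 3.1, for any frame and either protocol, with probability at least $1-\delta$ the number of mistakes is
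$$O\!\left(K\Big(L+\ln\frac G\delta\Big)\left(\frac{H^3L^2}{\varepsilon^2}+\frac{MH^7L^4}{\varepsilon}\right)\right).$$
The implied constant is absolute. If the cells are singletons and the vertex frame is used, $MH^7L^4$ can be replaced by $H^5L^3$.

*Proof sketch.* By Lemma 3.5, each mistake is followed by an expected defect of order $\varepsilon$ within $T$ steps. A batch of size $n$ is replaced after $2n$ further visits, so the defects incurred over the whole run sum to $O(\bar K\beta+Z)$. Hence there are $O(T(\bar K\beta+Z)/\varepsilon)$ mistakes. ∎

Below, $\tilde O$ hides logarithms of $K,M,H,1/\varepsilon$ and $1/\delta$. It does not hide $\log G$.

**Corollary 3.1 (Rates).** In parts 1–3, suppose $\varepsilon\le1/(MH^4)$.

1. The vertex frame gives $\tilde O(MN(1+\log G)H^3/\varepsilon^2)$ mistakes, which is at most $\tilde O(M^2NH^3/\varepsilon^2)$. If $S\times A=[0,1]^d$ and $L_R,L_P\le1$, then $N=O_d((H^2/\varepsilon)^d)$.
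2. The cover frame gives $\tilde O(\mathcal NH^3/\varepsilon^2)$ mistakes, with $\mathcal N$ in its box-counting form.
3. Suppose episodes have length $O(T)$. Suppose also that $S$ and $A$ are finite, or that they are cubes of fixed dimension and each $\ln p_\phi(s'|z)$ is $O(1)$-Lipschitz in $(z,s')$. Then the vertex frame gives $\tilde O(MN\min\{M,H\}H^3/\varepsilon^2)$ mistakes.
4. For a finite MDP ($M=1$) and any $\varepsilon<1$, there are $\tilde O(|S||A|(H^3/\varepsilon^2+H^5/\varepsilon))$ mistakes.

### 3.4 Analysis of Optimality

The factor $MNH^3/\varepsilon^2$ is necessary.

**Proposition 3.1 (Lower Bound).** Let $d,M\ge1$, $\gamma\ge1/2$, and $\varepsilon\le2^{-9}$. There is a family of BAMDPs with common $R$ and $\tau$ that has $A=[0,1]^d$, $L_R=L_P=1$, $N=\Theta_d((H^2/\varepsilon)^d)$, and at most $M+1$ reachable beliefs. Under random resets, every learner makes $\Omega_d(MNH^3/\varepsilon^2)$ mistakes with probability at least $1/2$ on some member of the family.

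Part 1 of Corollary 3.1 is therefore minimax optimal up to logarithms over problems whose reachable beliefs have a given cover of polynomial size. For fixed $M$, this includes every problem satisfying Assumption 3.1.

## 4 Discussion

Given a Bayes estimator, uncertainty over a fixed number of models does not change how the sample complexity of a Lipschitz MDP scales with accuracy or, at leading order, with the horizon.

Three limitations remain. In the worst case our bounds differ by a factor of $M$, which comes from the union bound over anchors. The second term of Theorem 3.1 is probably loose, and it restricts the optimal rate to $\varepsilon\le1/(MH^4)$. Finally, solving (3) takes time that grows with $G$, so planning can still be exponential in $M$. We have not tuned constants or run experiments.

## Supplementary Material

Note that $\exp(-\iota)=\delta\exp(-L)/G$. For large $C_0$, any collection of $O(\bar KG+H^4/\xi+T)$ events, each of probability at most $\exp(-\iota)$, therefore has total probability at most $\delta/4$. We use this in each union bound. We also use $H\eta=\xi/H$ and $\gamma(1+\frac1{2H})\le\rho$.

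### Proof of Lemma 3.1

Let $v^\sigma_\phi(s')\in[0,H]$ be the value in model $\phi$ of a history-dependent policy $\sigma$ started at $s'$. Then
$$Q^*(z,b)=\sup_\sigma\sum_\phi b_\phi\Big[R(z,\phi)+\gamma\int p_\phi(s'|z)\,v^\sigma_\phi(s')\,ds'\Big].$$
Each bracket lies in $[0,H]$ and varies by at most $2H\eta$ over a cell. This proves (1) and the regularity of $V^*$.

For nonzero nonnegative vectors $u,v$, the triangle inequality gives
$$\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|u-v\|_1. \tag{4}$$
Hence $F(s',u)=\|u\|_1V(s',u/\|u\|_1)$, extended by $F(s',0)=0$, is $3H$-Lipschitz in $u$. With $p=(p_\phi)_\phi$, we have
$$P_{z,b}V=\int F(s',b\odot p(s'|z))\,ds',\qquad \int\|b\odot p(s'|z)-\bar g\odot p(s'|z_c)\|_1\,ds'\le3\eta .$$
Thus $|P_{z,b}V-P_{z_c,\bar g}V|\le9H\eta$. Replacing $s'$ by $\bar s'$ in the first argument of $V$ costs at most $2H\eta$.

It remains to round $\ell=\ell(z_c,s')$. By (4),
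$$\langle\bar g,\ell\rangle\,\|\bar g\star\ell-\bar g\star\hat\ell\|_1\le2\eta/M.$$
Also $p_{\bar g}(s'|z_c)=\langle\bar g,\ell\rangle\sum_\phi p_\phi(s'|z_c)$, and the sum integrates to $M$. Rounding therefore costs at most $2H\eta$. The three errors add up to (2). ∎

### Proof of Lemma 3.2

Given the past, the label and successor in Algorithm 1 have joint density $w_e\,p_{b^e}(s'|z)$. So the label has law $w$. Since $\|p_{b^e}(\cdot|z)-p_e(\cdot|z_c)\|_1\le2\eta$, the outcome given label $e$ has a law within total variation $\eta$ of $\mu_{c,e}$.

Draw the table first, and generate each step as follows.

1. Draw $e\sim w$ and read the next unused table entry of atom $(c,e)$.
2. Given that entry, draw the outcome from a maximal coupling of $\mu_{c,e}$ with the required outcome law.
3. Draw $s'$ from $p_{b^e}(\cdot|z)$ conditioned on the outcome.

For a saturated atom, draw $s'$ directly after the label. An unused entry is independent of the past and the label, so this construction reproduces the law of the run. Let $\mathcal F_t$ be the history up to the arrival at $x_t$, including the entries read so far.

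Each stored outcome differs from its entry with conditional probability at most $\eta$. If a given batch currently has $n$ outcomes and $C$ mismatches, then $\exp(C-2\eta n)$ is a supermartingale. By Ville's inequality, it ever exceeds $\exp(\iota)$ with probability at most $\exp(-\iota)$. A union bound over batches completes the proof. ∎

On $\mathcal E_1$, every $f:\mathcal Y\to[0,H]$ consequently satisfies
$$|\hat\mu_\alpha f-\mu^\circ_\alpha f|\le2H\eta+H\iota/n_\alpha. \tag{5}$$

### Proof of Lemma 3.3

On $[0,H]$, the function $\psi_-$ is convex with slope in $[0,1]$, and $\psi_+$ is concave with slope in $[1,2]$. Both vanish at zero and lie within $\xi$ of the identity.

Fix a batch $\alpha$ of an atom $k=(c,e)$ and an anchor $g\in G_c$. Put $v=(V^*)^g$. Then
$$\mu_k\psi_\pm(v)=\psi_\pm(\mu_kv)\mp\eta\,\mathrm{Var}_{\mu_k}(v),\qquad \mathrm{Var}_{\mu_k}(\psi_\pm(v))\le4\,\mathrm{Var}_{\mu_k}(v).$$
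Apply the Chernoff bound with parameter $\eta/4$, using $\exp(x)\le1+x+x^2$ for $|x|\le1$. Each one-sided deviation of $\mu^\circ_\alpha\psi_\pm(v)$ from its mean is at most $\eta\,\mathrm{Var}_{\mu_k}(v)+4\iota/(\eta n_\alpha)$, except with probability $\exp(-\iota)$. The variance terms cancel, leaving
$$\psi_-(\mu_kv)\le\mu^\circ_\alpha\psi_-(v)+\frac{4\iota}{\eta n_\alpha},\qquad \mu^\circ_\alpha\psi_+(v)\le\psi_+(\mu_kv)+\frac{4\iota}{\eta n_\alpha}. \tag{6}$$
Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which (6) holds for all $\alpha$ and $g$.

Fix a time and let $\theta=\sup(\psi_-(V^*)-\tilde V)_+$. By (5), (6), and $H\iota+4\iota/\eta\le\beta$,
$$\gamma\psi_-(\mu_kv)\le B_k+\gamma\hat\mu_k\tilde V^g+2H\eta+\gamma\theta .$$
This also holds when $k$ has no active batch, since then $B_k=H$. By (2) and the properties of $\psi_-$,
$$
\begin{aligned}
\psi_-(Q^*(z_c,\bar g))&\le R(z_c,\bar g)+13H\eta+\gamma\sum_e g_e\,\psi_-(\mu_{c,e}v)\\
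&\le U(c,g)+15H\eta+\gamma\theta .
\end{aligned}
$$
By (1), for every $z\in c$ and every $b$,
$$\psi_-(Q^*(z,b))\le U(c,g)+H\|b-\bar g\|_1+17H\eta+\gamma\theta .$$
The left side is also at most $H$. Minimizing over $g$ and maximizing over actions gives $\theta\le17H\eta+\gamma\theta$, so $\theta\le17\xi$. Therefore $\tilde V\ge\psi_+(V^*)-19\xi$, which means $D\ge\xi$. Finally, $D\le H+20\xi\le2H$. ∎

### Proof of Lemma 3.4

Let $\tilde V_i$ and $D_i$ denote the functions after $i$ batch completions, where $i\le\bar K$. We approximate them using the table and a short description of the run.

**Describing the run.** Let $r=\lceil2^{17}H^2\iota\rceil$, and let $[y]$ be the point mass at $y$. A *sketch* is an ordered list of distinct batches, together with a signed measure for each listed batch $\alpha$, of the form
$$\nu_\alpha=\frac{C}{n_\alpha r'}\sum_{h=1}^{r'}\big([y_h]-[y'_h]\big).$$
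Here $C$ is an integer in $[0,2\eta n_\alpha+\iota]$, $r'=\min\{C,r\}$, and $y_h,y'_h\in\mathcal Y$. We set $\nu_\alpha=0$ if $C=0$. The set $\Omega$ of sketches is deterministic, and
$$\ln|\Omega|\le\bar K\big(\ln(\bar K+1)+\ln(2^Ln_0+1)+2r\ln|\mathcal Y|\big)=O(\bar KMH^2L\iota).$$

We claim that every run in $\mathcal E_1$ has a sketch $\omega^*$ that lists its batches in order of completion and satisfies
$$\big|(\hat\mu_\alpha-\mu^\circ_\alpha-\nu_\alpha)\tilde V_i^g\big|\le\eta/64 \tag{7}$$
for all listed $\alpha$, all $i$, and all anchors $g$ of the cell of $\alpha$.

If $C_\alpha\le r$, record every mismatched pair of stored outcome and table entry. The error is then zero.

Otherwise $C_\alpha>2\iota$, so $C_\alpha/n_\alpha\le4\eta$. With the run held fixed, sample $r$ mismatched pairs uniformly with replacement. The differences $\tilde V_i^g(y)-\tilde V_i^g(y')$ lie in $[-H,H]$. By Hoeffding's inequality, their sample mean is within $1/256$ of their full mean, except with probability $2\exp(-\iota)$. There are at most $(\bar K+1)G$ pairs $(i,g)$, so some sample works for all of them. Taking $C=C_\alpha$ proves (7).

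**Leaving out a fold.** Let $\kappa=1/(8H)$ and $u_q=\xi(1+\kappa)^q$. A *level* is an integer $q\ge0$ with $u_q<2H$. There are $\Lambda=O(HL)$ levels. Let $J_q$ be the power of two in $[64H^3/u_q,\,128H^3/u_q)$.

Call a batch *large* at level $q$ if $n_\alpha\ge J_q$. Split the table entries of each large batch, by position, into $J_q$ folds of equal size.

Fix a sketch $\omega$, a level $q$, a fold index $j$, and an index $i$. Declare active, for each atom, its last batch among the first $i$ batches of $\omega$. In (3), replace the empirical law of each active batch by $\mu^\circ_\alpha+\nu_\alpha$. If the batch is large, also delete the mass of its $j$th fold from $\mu_\alpha^\circ$, without renormalizing.

Each resulting signed measure has $\ell_1$ norm at most
$$1+4\eta+2\iota/n_0\le1+\frac1{2H}.$$
The modified operator is therefore a $\rho$-contraction. Let $V'$ be its fixed point, and let $D'=V'-\psi_+(V^*)+20\xi$. For fixed $(\omega,q,j,i)$, these functions depend only on table entries outside the $j$th folds.

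Suppose $\omega=\omega^*$. By (7), the modified operator moves $\tilde V_i$ by at most $H/J_q+\eta/64$. Hence
$$\|D'-D_i\|_\infty\le2H\Big(\frac H{J_q}+\frac\eta{64}\Big)\le\frac{\kappa u_q}2. \tag{8}$$

**Concentrating all batches together.** Fix an arbitrary $(\omega,q,j)$ and condition on the table outside the $j$th folds. The sets
$$F_{i,g}=\{y:(D')^g(y)>(1+\kappa/2)u_q\}$$
are now fixed. For a large batch $\alpha$ of an atom $k=(c,e)$, define
$$\zeta_{\alpha,q,j}=\max_{i,\ g\in G_c}\Big(\kappa\sum_{Y\in\text{fold }j\text{ of }\alpha}\big(\mathbf 1\{Y\in F_{i,g}\}-(1+\kappa)\mu_k(F_{i,g})\big)\Big)_+ .$$
Set $\zeta_{\alpha,q,j}=0$ for the other batches.

Since $\exp(\kappa)-1\le\kappa(1+\kappa)$, each expression inside $(\cdot)_+$ has exponential moment at most one. Thus
$$\mathbb E\exp(\zeta_{\alpha,q,j})\le1+(\bar K+1)G\le\exp(\iota).$$
These variables are conditionally independent across $\alpha$. By Markov's inequality,
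$$\sum_\alpha\zeta_{\alpha,q,j}\le\Xi:=(\bar K+1)\iota+\ln|\Omega| \tag{9}$$
except with probability $\exp(-\iota)/|\Omega|$.

There are $O(H^4/\xi)$ pairs $(q,j)$. So with probability at least $1-\delta/4$, inequality (9) holds for all $(\omega,q,j)$. Let $\mathcal E_3$ be the intersection of this event with $\mathcal E_2$. On $\mathcal E_3$ we may take $\omega=\omega^*$, even though $\omega^*$ depends on the entire run.

**Summing over levels.** By (8),
$$\{D_i^g>u_{q+1}\}\subseteq F_{i,g}\subseteq\{D_i^g>u_q\}.$$
Let $W_{\alpha,q}=J_q+\kappa^{-1}\sum_j\zeta_{\alpha,q,j}$. Summing over the folds of a large batch gives
$$\mu^\circ_\alpha(D_i^g>u_{q+1})\le(1+\kappa)\,\mu_k(D_i^g>u_q)+W_{\alpha,q}/n_\alpha. \tag{10}$$
For any other batch, (10) holds because $J_q/n_\alpha>1$. By (9), $\sum_\alpha W_{\alpha,q}\le2J_q\Xi/\kappa$.

Every $x\in[\xi,2H]$ satisfies the following, with sums over levels:
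$$u_{-1}+\sum_q(u_q-u_{q-1})\mathbf 1\{x>u_q\}\ \le\ x\ \le\ u_1+\sum_q(u_{q+2}-u_{q+1})\mathbf 1\{x>u_{q+1}\}.$$
Lemma 3.3 allows us to take $x=D_i^g(y)$. Each coefficient on the right is $(1+\kappa)^2$ times its counterpart on the left. Integrating and using (10) gives
$$\mu^\circ_\alpha D_i^g\le(1+\kappa)^3\mu_kD_i^g+\frac{Z_\alpha}{n_\alpha},\qquad Z_\alpha=\sum_q2\kappa u_qW_{\alpha,q}.$$
We have $(1+\kappa)^3\le1+\frac1{2H}$, and
$$\sum_\alpha Z_\alpha\le\sum_q4u_qJ_q\Xi\le Z:=512H^3\Lambda\Xi=O(KMH^6L^3\iota).\qquad∎$$

With singleton cells and the vertex frame, there are no mismatches. A sketch then needs only the list of batches, so $\Xi=O(\bar K\iota)$ and $Z=O(KH^4L^2\iota)$.

### Proof of Lemma 3.5

Fix $t$. For an atom $k=(c,e)$, an anchor $g\in G_c$, and $v=(V^*)^g$, we claim that
$$B_k+\gamma\hat\mu_k\tilde V^g\le\Delta_t(k)+2H\eta+\gamma\psi_+(\mu_kv)+\rho\,\mu_kD^g-20\gamma\xi. \tag{11}$$
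If $\Delta_t(k)<2H$, apply (5), substitute $\tilde V^g=\psi_+(v)+D^g-20\xi$, and use (6) and the definition of $\Delta_t$. If $\Delta_t(k)=2H$, note that the left side is at most $2H$. The last three terms sum to at least $\gamma\mu_k\tilde V^g\ge0$, by concavity of $\psi_+$ and $D\ge0$. This proves (11).

Let $x=(s,b)\in X$ and $z=(s,\pi_t(x))\in c$. Let $w$ be the frame weights and $g$ the nearest anchor. Then
$$
\begin{aligned}
\tilde V(x)&\le U(c,g)+2H\eta,\\
R(z_c,\bar g)&\le R(z,b)+2H\eta,\\
\textstyle\sum_eg_e\,\Delta_t(c,e)&\le\textstyle\sum_ew_e\,\Delta_t(c,e)+H\eta,\\
\textstyle\sum_eg_e\,\psi_+(\mu_{c,e}v)&\le\psi_+(P_{z,b}V^*)+26H\eta,\\
\textstyle\sum_eg_e\,\mu_{c,e}D^g&\le P_{z,b}D+39H\eta .
\end{aligned}
$$
The fourth line uses concavity and (2). The fifth applies (2) to the regular functions $\tilde V$ and $\psi_+(V^*)/2$.

Let $\mathrm{gap}(x)=V^*(x)-Q^*(z,b)$. Since $\psi_+$ is concave, vanishes at zero, and has slope at least one,
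$$R(z,b)+\gamma\psi_+(P_{z,b}V^*)\le\psi_+(Q^*(z,b))\le\psi_+(V^*(x))-\mathrm{gap}(x).$$
Combine these inequalities with (11). The error terms total $72H\eta+20(1-\gamma)\xi$, so
$$D(x)+\mathrm{gap}(x)\le\sum_ew_e\,\Delta_t(c,e)+\rho\,P_{z,b}D+\frac{92\xi}H. \tag{12}$$

Because $t$ is counted, the first $T$ states $x^{(h)}$ of the reset-free trajectory lie in $X$. Iterating (12) and using $0\le D\le2H$ gives
$$\mathbb E\sum_{h<T}\rho^h\,\mathrm{gap}(x^{(h)})\le\mathbb E\sum_{h<T}\rho^h\Delta_t(k^{(h)})+184\xi+2H\rho^T .$$
The Bellman equations give
$$V^*(x_t)-V^{\pi_t}(x_t)\le\mathbb E\sum_{h<T}\gamma^h\,\mathrm{gap}(x^{(h)})+H\gamma^T.$$
Since $\gamma\le\rho$ and $\rho^T\le\eta$, the two tail terms total at most $3\xi$.

Finally, Lemma 3.4 and $n_0\ge\iota$ bound the defect of a saturated atom by
$$\frac{2\beta+Z}{2^Ln_0}=O(KMH^6L^3\,2^{-L}),$$
which is at most $\xi/H$ for large $C_0$. Replacing $\Delta_t$ by $\Delta'_t$ therefore costs at most $2\xi$. The total is $189\xi$. ∎

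### Proof of Theorem 3.1

Give step $t$ the cost
$$\chi_t=\Delta'_t(k_t)+4H^2\,\mathbf 1\{\text{a batch is completed at step }t\}.$$
Each atom is visited at most $n_0$ times before it has an active batch. It is visited at most $2n_\alpha$ times while a nonfinal batch $\alpha$ is active. On $\mathcal E_3$, Lemma 3.4 therefore gives
$$\sum_t\chi_t\le2Hn_0K+2\sum_\alpha(2\beta+Z_\alpha)+4H^2\bar K=O(\bar K\beta+Z). \tag{13}$$

Let $I_t=\sum_{h<T}\chi_{t+h}$. The function $\Delta'_t$ is $\mathcal F_t$-measurable. We claim that every counted step satisfies
$$\mathbb E\sum_{h<T}\rho^h\Delta'_t(k^{(h)})\le\mathbb E[I_t\mid\mathcal F_t]. \tag{14}$$
Couple the run with the reset-free trajectory of $\pi_t$ until a reset or a batch completion occurs. Let $h^*$ be the first offset at which that trajectory would complete a batch. The terms on the left with $h>h^*$ total at most $4H^2\rho^{h^*}$. So the left side is at most
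$$\mathbb E\sum_{h<T,\ h\le h^*}\rho^h\big(\Delta'_t(k^{(h)})+4H^2\mathbf 1\{h=h^*\}\big).$$
The term in parentheses equals $\chi_{t+h}$ if no reset occurs between steps $t$ and $t+h$. That event is independent of the trajectory and has probability at least $\rho^h$ under both protocols. This proves (14).

By Lemma 3.5 and $\varepsilon=200\xi$, each mistake on $\mathcal E_3$ has $\mathbb E[I_t\mid\mathcal F_t]\ge11\xi$.

Put $\bar I=6H^2T$. The variable $I_t$ is $\mathcal F_{t+T}$-measurable and lies in $[0,\bar I]$, so
$$\mathbb E[\exp(-I_t/\bar I)\mid\mathcal F_t]\le\exp\big(-\mathbb E[I_t\mid\mathcal F_t]/(2\bar I)\big).$$
Apply Ville's inequality separately to each residue class of $t$ modulo $T$. With probability at least $1-\delta/4$,
$$\sum_t\mathbb E[I_t\mid\mathcal F_t]\le2\sum_tI_t+2\bar IT\iota\le2T\sum_t\chi_t+12H^2T^2\iota .$$
Together with (13), this bounds the number of mistakes by $O(T(\bar K\beta+Z+H^2T\iota)/\xi)$ with probability at least $1-\delta$. Substituting $T=O(HL)$, $\bar K=O(KL)$, $\beta=5H^2\iota/\xi$, and either bound on $Z$ proves the theorem. ∎

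### Proof of Corollary 3.1

If $\varepsilon\le1/(MH^4)$, then $MH^7/\varepsilon\le H^3/\varepsilon^2$. Parts 1 and 2 follow from the values of $K$ and $G$ for the two frames. Part 4 is the singleton case with $G=1$.

For part 3, let episodes have length at most $T'=O(T)$. The belief is a function of the history within the episode. In the finite case, counting histories gives $\ln G=O(T'\ln(2|S||A|))$. In the continuous case, the belief is proportional to
$$b_0(\phi)\exp\sum_h\ln p_\phi(s_{h+1}|z_h).$$
For each history length, this is an $O(T')$-Lipschitz function on a cube of dimension $O(T')$ with the sup norm. Hence $\ln G=O(T'\ln(T'/\eta))$. In both cases $\ln G=\tilde O(H)$, and we use the smaller of this cover and a cover of the whole simplex. ∎

### Proof of Proposition 3.1

The construction combines a self-loop instance in the style of Lattimore and Hutter (2012) with the bumps of Kleinberg (2004). As in Zhou, Wang, and Du (2023), the state reveals the latent variable.

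**The family.** Let
$$\lambda=32\varepsilon/H^2,\qquad k=\lfloor1/(4\lambda)\rfloor,\qquad n=k^d.$$
Then $\lambda\le1/(16H^2)$ and $n\ge16$. Give $A$ the sup metric and divide it into $n$ equal cubes with centers $a_j$. For $\theta\in\{1,\dots,n\}^M$, define
$$q_\phi(a)=\gamma+\lambda\big(1-2k\|a-a_{\theta_\phi}\|_\infty\big)_+ .$$

There is one start state, a group of $M$ live states, and a group of $M$ dead states. The reward is one in live states and zero elsewhere, and $b_0$ is uniform. Under model $\phi$:

- The start state leads to live state $\phi$.
- Every live state leads to live state $\phi$ with probability $q_\phi(a)$, and otherwise to dead state $\phi$.
- Every dead state leads to dead state $\phi$.

Put distinct states of the same group at distance $\eta/2$, and all other pairs at distance $2$. Since $4k\lambda\le1$, Assumption 3.1 holds with $L_R=L_P=1$. Three state pieces suffice, so $N=\Theta_d(n)$. Every successor identifies $\phi$, and $0<q_\phi<1$. Hence $\tau$ does not depend on $\theta$, and only $b_0$ and the vertices are reachable.

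**Mistakes.** At live state $\phi$, a stationary policy with mean survival probability $q$ has value $1/(1-\gamma q)$. For $q\ge\gamma$, the derivative of this value is at least $H^2/8$. A policy that puts probability at most $1/2$ on cube $\theta_\phi$ has $q\le\gamma+\lambda/2$. It loses at least $\lambda H^2/16=2\varepsilon$, so the step is a mistake.

**Information.** Let $m_0=\lfloor n/(512H\lambda^2)\rfloor\ge1$. Fix $\phi$ and the other coordinates of $\theta$. Consider the history through the $m_0$th visit to live state $\phi$, which occurs almost surely. Let $\mathbb P_j$ be its law when $\theta_\phi=j$, and $\mathbb P_0$ its law when $q_\phi\equiv\gamma$.

The two laws differ only through actions in cube $j$ at that state. Each such action contributes divergence at most $\lambda^2/(q_\phi(1-q_\phi))\le4H\lambda^2$. By the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le4H\lambda^2m_0.$$
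Let $f_j$ be the probability that the policy assigns to cube $j$, averaged over these $m_0$ visits. Since $\sum_jf_j=1$, Pinsker's and Jensen's inequalities give
$$\frac1n\sum_j\mathbb E_jf_j\le\frac1n+\sqrt{\frac{2H\lambda^2m_0}n}\le\frac18 .$$

The fraction of these visits that are not mistakes is at most $2f_{\theta_\phi}$. Average over $\phi$ and over uniform $\theta$. For some $\theta$, the expected fraction of non-mistakes among all $Mm_0$ visits is then at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at least
$$Mm_0/2=\Omega_d(MNH^3/\varepsilon^2)$$
mistakes. ∎
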